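# The Price of Changing Costs in Budgeted Multi-Attribute Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A candidate answer can be certified once each of $M$ noisy verifiers has supplied enough evidence for it. Xue et al. (2026a) determined, as the error probability $\delta$ vanishes, how many candidates a shared budget can certify when verifier costs are fixed and known. They left changing and unknown costs open. We study a model in which prices in $[1,\rho]$ are posted period by period, and the learner may make any number of calls in a period or wait. Its coverage is compared, as $\delta\downarrow0$, with that of a learner who knows all prices in advance, allowing an additive loss that depends only on $M$ and $\rho$. For Gaussian scores, fixed $M$ and $\rho\to\infty$, we prove that the optimal competitive ratio is

$$
(1+o(1))\,\frac{(\log\rho)^M}{(M-1)!\,(\log\log\rho)^{M-1}}.
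$$

The lower bound holds for every reliable randomized policy, and an explicit deterministic policy attains it. If $M$ grows with $\rho$, the ratio is $\rho^{1-o(1)}$ exactly when $M\ge(1-o(1))\log_2\rho$. If prices are constant but never revealed, the ratio is $\Theta((\log\rho)^{M-1})$ for fixed $M$.

## 1 Introduction

Language models can turn extra inference-time computation into better answers by having verifiers examine their outputs (Cobbe et al., 2021). Several verifiers are often combined, each responsible for one requirement (Lifshitz et al., 2025). Since their calls are noisy and costly, a limited budget has to be divided among both answers and verifiers.

Xue et al. (2026a) model this task as multi-attribute good-arm identification. A good answer whose mean score clears a verifier's threshold by $\Delta$ needs about $2\Delta^{-2}\log(1/\delta)$ calls to that verifier. Weighting these counts by the costs gives each answer a certification cost, and it is optimal to certify the cheapest answers first. Their algorithm BMA-GAI achieves this to first order without knowing the means.

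The order of the answers depends on the costs, and Xue et al. name unknown and time-varying costs as an open direction. With one verifier, varying prices only raise the question of when to spend. This is one-way trading, whose competitive ratio is logarithmic in the price range (El-Yaniv et al., 2001). Several verifiers raise a second question. Evidence is attached to a particular answer, and it is useless until that answer has passed every other verifier. A learner who sees a discount on one verifier must therefore choose answers before it knows which ones will be cheap to finish. We ask: *how much of the optimal coverage can any policy retain when it does not know the prices in advance?*

We keep the observation model, hard budget and family-wise error constraint of Xue et al., and let each price move within $[1,\rho]$. The learner sees current prices and may wait. We measure the loss by an asymptotic competitive ratio $R(M,\rho)$. It is defined in Section 3 for Gaussian scores and $\delta\downarrow0$, with an additive allowance that depends only on $M$ and $\rho$. Our contributions are as follows.

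- We prove a lower bound for all reliable policies. For fixed $M$ and $\rho\to\infty$, the ratio is at least $(1-o(1))\Phi_M(\rho)$, where
$$
\Phi_M(\rho)=\frac{(\log\rho)^M}{(M-1)!\,(\log\log\rho)^{M-1}}.
$$
The policy may be tuned to the true means and to the distribution of the price path.

- We give a policy, PH-GAI, that matches this bound, including its leading constant. It starts many small groups of answers and accepts higher prices for a group as the group nears completion.

- We locate the number of verifiers at which timing purchases loses its value. Running BMA-GAI in the first period is $\rho$-competitive. As $\rho\to\infty$, this can be improved by a power of $\rho$ when $M$ is a constant factor below $\log_2\rho$, but not when $M\ge(1-o(1))\log_2\rho$.

- We determine the worst-case value of cost awareness. If constant prices are never revealed, the optimal ratio is $\Theta((\log\rho)^{M-1})$ for fixed $M$ and $\rho\to\infty$.

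## 2 Related Work

**Good-Arm Identification with Costs.** Good-arm identification was introduced by Kano et al. (2019). Pure exploration has since been studied with arm-dependent costs (Kanarios et al., 2024; Xue et al., 2026b), random resource consumption (Li and Cheung, 2024), and separately sampled attributes (Mukherjee and Moharir, 2026). Costs in these works are fixed or drawn from fixed distributions. The closest work is Xue et al. (2026a), from which we take the statistical model, the fixed-price benchmark and a change-of-measure lemma. They compare BMA-GAI with one cost-blind baseline experimentally. Our Theorem 4 covers all cost-blind policies.

**Online Spending under a Budget.** One-way trading (El-Yaniv et al., 2001), online knapsack with small items (Zhou et al., 2008) and online packing (Buchbinder and Naor, 2009) have competitive ratios logarithmic in the range of their coefficients. Adversarial bandits with knapsacks also have logarithmic ratios, against the best fixed distribution over actions (Immorlica et al., 2022; Kesselheim and Singla, 2020). In these problems each purchase earns its own reward. Here a reward requires $M$ purchases for the same candidate, possibly at different times. The case $M=1$ of our result is the classical $\log\rho$. We know of no earlier determination of the ratio for $M\ge2$.

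Some of our tools are standard. Spreading a budget over a logarithmic price grid comes from one-way trading, and averaging over price paths is Yao's principle (Yao, 1977). The upper bound for hidden costs combines the geometric grids used for approximate Pareto sets (Papadimitriou and Yannakakis, 2000; Diakonikolas and Yannakakis, 2008) with classify-and-randomly-select (Awerbuch et al., 1994). The new ingredients are a price tolerance that rises with each purchase and a construction showing that its rate of increase is optimal.

## 3 Preliminaries

There are $Q$ arms and $M$ attributes, with one verifier per attribute. A call to the pair $(q,m)$ returns a score with unknown mean $\mu_{q,m}\in[0,1]$. Attribute $m$ has a known threshold $\xi_m\in(0,1)$, and we assume $\Delta_{q,m}=\mu_{q,m}-\xi_m\ne0$. The set $\mathcal G$ of good arms consists of those whose gaps are all positive.

Our algorithms need only that each centered score be 1-sub-Gaussian given the past. The lower bounds use independent $\mathcal N(\mu_{q,m},1)$ scores.

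**Posted prices.** A price path is a finite sequence $c^1,c^2,\ldots$ in $[1,\rho]^M$, fixed in advance. In period $t$ the learner sees $c^t$ and makes any number of adaptively chosen calls, possibly none. A call to verifier $m$ costs $c^t_m$. Certificates are irrevocable, and $\widehat{\mathcal S}$ denotes the set certified by the end of the path.

A policy is *admissible* if, on every price path and every Gaussian instance, it spends at most $B$ almost surely and satisfies $\mathbb P(\widehat{\mathcal S}\subseteq\mathcal G)\ge1-\delta$. Our algorithms are not told the length of the path. Our lower bounds hold even when it is known.

**The benchmark.** Write $L=\log(1/\delta)$ and $B_\delta=bL$. The *profile* of a good arm is the vector $v_q$ with entries $v_{q,m}=2/\Delta_{q,m}^2$. For a positive price vector $c$, put

$$
K(c,b)=\max\Big\{|S|:\ S\subseteq\mathcal G,\ \sum_{q\in S}c\cdot v_q\le b\Big\}.
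$$

Away from critical budgets, this is the limiting optimal coverage at fixed prices $c$ (Xue et al., 2026a, Corollary 1). A learner who knows the path buys each attribute at its lowest price. Its benchmark is therefore $K(\underline c,b)$, where $\underline c_m=\min_t c^t_m$.

The function $K$ is nonincreasing in $c$. Keeping the cheapest arms of an optimal set shows that

$$
K(c,\alpha b)\ge\lfloor\alpha K(c,b)\rfloor\qquad(0\le\alpha\le1).\tag{1}
$$

**Competitive coverage.** A family of admissible policies is *$r$-competitive* if there is a constant $C=C(M,\rho)$ such that, for every $Q$, Gaussian instance, $b>0$ and price path,

$$
\liminf_{\delta\downarrow0}\ \mathbb E\,|\widehat{\mathcal S}(B_\delta)|\ \ge\ \frac{K(\underline c,b)}{r}-C.\tag{2}
$$

The additive constant absorbs the indivisibility of arms. Let $R(M,\rho)$ be the infimum of such $r$.

Throughout, $\Lambda=\log\rho$ and $\lambda=\log\log\rho$. Constants in $O(\cdot)$ depend only on $M$.

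## 4 Algorithm

Price-Hedged Good-Arm Identification (PH-GAI) first decides how many calls each pair needs, and then decides online which pairs to buy. We describe it for $\rho$ large enough that $\lambda\ge9$.

**Quotas and certification.** Let $n_0=\lceil\sqrt L\rceil$ and $B'=B-\rho QMn_0$. If $B'\le0$, the policy does nothing. Otherwise it calls every pair $n_0$ times in the first period, obtains empirical means $\widehat\mu_{q,m}$, and sets

$$
\widehat\Delta_{q,m}=\widehat\mu_{q,m}-\xi_m-2L^{-1/5}.
$$

It retains the arms whose estimated gaps are all positive, and assigns them quotas

$$
n_{q,m}=\big\lceil 2\log(Q/\delta)/\widehat\Delta_{q,m}^2\big\rceil.
$$

To *buy* a pair is to make $n_{q,m}$ fresh calls to it. A pair is bought at most once. It *passes* if these calls average at least $\xi_m+\widehat\Delta_{q,m}$. An arm is certified when all $M$ of its pairs have passed. Let $\widehat K(c)$ be the largest number of retained arms whose quotas cost at most $B'$ in total at prices $c$.

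**Forecasts.** The *level* of a price $y$ is $\lfloor\lambda\log y\rfloor$, an integer between $0$ and $\bar x=\lfloor\lambda\Lambda\rfloor$. Set

$$
w=\lfloor\lambda(\lambda-4\log\lambda)\rfloor,\qquad P=\bar x+(M+1)w+1,\qquad G=(2Mw+1)^M.
$$

A *forecast* is one of the $P^M$ points $p\in\{-Mw,\ldots,\bar x+w\}^M$. It stands for the guess $c(p)=(e^{p_m/\lambda})_m$ of $\underline c$. Two forecasts are *neighbors* if $\|p-p'\|_\infty\le Mw$. Define

$$
W=e^{1/\lambda}P^M\Bigg[1+\sum_{j=2}^M\binom Mj\,j\,(jw+1)^j\Big(\frac{e^{w/\lambda}}{P}\Big)^{j-1}\Bigg],\qquad\theta=\frac1{W+G}.\tag{3}
$$

**Portfolios.** Process the forecasts in nondecreasing order of $K_p=\widehat K(c(p))$. For forecast $p$, take the $K_p$ cheapest retained arms at prices $c(p)$, and discard those already assigned to a neighbor. The portfolio $S_p$ consists of the $\lfloor\theta K_p\rfloor$ cheapest remaining arms. Appendix A.1 shows that enough arms remain. Neighbors thus have disjoint portfolios.

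> **Algorithm 1: PH-GAI**
>
> 1. Compute the quotas and portfolios. Set $H_p=\varnothing$ for every forecast $p$.
> 2. In each period $t$:
>    - Let $x^t$ be the vector of current price levels, and let $z^t_m=\min_{s\le t}x^s_m$.
>    - Call $p$ *live* if $z^t_m\ge p_m-w$ for every $m$.
>    - While some live $p$ and some $m\notin H_p$ satisfy $x^t_m\le p_m+|H_p|\,w$, buy all unbought pairs $(q,m)$ with $q\in S_p$, and add $m$ to $H_p$.
>    - Certify every arm whose pairs have all passed.

**Why the tolerance rises.** All forecasts may make a first purchase, so that purchase must be made at about the forecast price or less. To make a $j$th purchase, a forecast must be close to the running minimum in $j$ coordinates at once. The running minimum follows a monotone curve, so only about a $\Lambda^{-(j-1)}$ fraction of forecasts get this far. These can overpay by nearly $\Lambda^{j-1}$ at negligible total cost. The $j$th logarithmic price therefore needs to be guessed only to within $(j-1)\lambda$. Multiplying these tolerances for $j=2,\ldots,M$ gives the denominator of $\Phi_M$.

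## 5 Theoretical Guarantees

We first record that PH-GAI is admissible, and then give matching bounds on coverage. All proofs are in Appendix A.

**Proposition 1 (Reliability and budget feasibility).** *Under conditionally 1-sub-Gaussian scores, on every price path, PH-GAI spends at most $B$ and certifies a bad arm with probability at most $\delta$.*

**Theorem 1 (Achievable coverage under changing prices).** *Fix $M$ and let $\rho$ be sufficiently large. For every conditionally 1-sub-Gaussian instance, $b>0$ and price path, PH-GAI satisfies*

$$
|\widehat{\mathcal S}(B_\delta)|\ \ge\ \Big(1-O\Big(\frac{\log\lambda}{\lambda}\Big)\Big)\frac{K(\underline c,b)}{\Phi_M(\rho)}-O(\lambda^{2M})
$$

*with probability tending to one as $\delta\downarrow0$.*

Neither error term depends on the number of arms, the gaps or the number of periods. The next theorem shows that the leading factor cannot be improved.

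**Theorem 2 (Coverage limit under changing prices).** *Fix $M$ and let $\rho$ be sufficiently large. There is a finite set $\Omega$ of price paths of a common length with the following property. For every $K_0$, there are a Gaussian instance and $b>0$ such that $K(\underline c^{\,\omega},b)\ge K_0$ for all $\omega\in\Omega$, and*

$$
\limsup_{\delta\downarrow0}\ \sup_{\pi\ \mathrm{admissible}}\ \frac1{|\Omega|}\sum_{\omega\in\Omega}\frac{\mathbb E_{\omega,\pi}|\widehat{\mathcal S}(B_\delta)|}{K(\underline c^{\,\omega},b)}\ \le\ \frac{1+O(\log\lambda/\lambda)}{\Phi_M(\rho)}.
$$

The supremum is taken after the instance and $\Omega$ are fixed, so it includes randomized policies designed for both. By (2), the limiting average for an $r$-competitive family is at least $1/r-C/K_0$. Letting $K_0\to\infty$ and combining the two theorems gives our main result.

**Corollary 1 (Optimal competitive ratio).** *For fixed $M\ge1$, as $\rho\to\infty$,*

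$$
R(M,\rho)=\Big(1+O\Big(\frac{\log\log\log\rho}{\log\log\rho}\Big)\Big)\frac{(\log\rho)^M}{(M-1)!\,(\log\log\rho)^{M-1}}.
$$

Differences between candidates are essential to this rate. If all good arms had the same profile, one could give each verifier a budget $B/M$, run one-way trading for each, and serve the arms in a fixed order. That would lose only a factor of order $M\log\rho$.

## 6 Many Verifiers and Hidden Costs

The error term in Corollary 1 decays slowly. The two theorems in this section hold for every $\rho>1$.

### 6.1 Many verifiers

By (1), spending optimally in the first period is $\rho$-competitive. With enough verifiers, little more is possible.

**Theorem 3 (Dependence on the number of verifiers).**

*(a) $R(M,\rho)\le\min\big\{\rho,\ 2\sqrt{(M+1)2^M\rho}\,\big\}$.*

*(b) For every integer $2\le k\le M$, $R(M,\rho)\ge\min\{\rho,2^k\}/(5k)$. This already holds for paths with two periods.*

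*(c) If $g\ge4$ is an integer and $M\ge g^2\lceil3\log(g\rho)\rceil$, then $R(M,\rho)\ge(1-3/g)\rho$.*

If $M\le(1-\gamma)\log_2\rho$ for a fixed $\gamma>0$, part (a) gives $R\le\rho^{1-\gamma/2+o(1)}$. Part (b) with $k=\min\{M,\lceil\log_2\rho\rceil\}$ gives the other direction of the following statement.

**Corollary 2 (Threshold).** *Let $M=M(\rho)$ and $\rho\to\infty$. Then $R(M,\rho)=\rho^{1-o(1)}$ if and only if $\liminf M/\log_2\rho\ge1$.*

Part (c) also shows that $R(M,\rho)\to\rho$ as $M\to\infty$ for each fixed $\rho$.

### 6.2 Hidden costs

Suppose now that one price vector $c\in[1,\rho]^M$ applies throughout. The policy knows $B$ and $\rho$, but it sees neither $c$ nor its remaining balance. It announces certificates as it goes, and it is stopped just before the first call that would exceed the budget. Define $R_{\rm hid}(M,\rho)$ by (2), with benchmark $K(c,b)$.

**Theorem 4 (Value of cost awareness).** *For all $M\ge1$ and $\rho>1$,*

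$$
\frac1{2M^{3/2}}\Big(\frac{\log\rho}{3M}\Big)^{M-1}\ \le\ R_{\rm hid}(M,\rho)\ \le\ Me^M\Big(1+\frac{\log\rho}{M}\Big)^{M-1}.
$$

Thus, for fixed $M$, the worst-case advantage of BMA-GAI over the best randomized cost-blind policy has order $(\log\rho)^{M-1}$.

## 7 Conclusion and Future Work

With fixed and known costs, a learner can match the optimal coverage to first order. With adversarially changing costs and a fixed number of verifiers, the unavoidable loss is asymptotic to $\Phi_M(\rho)$, and PH-GAI attains it.

These are worst-case results in the limit $\delta\downarrow0$. The hard instances have many arms with very different profiles, and the model places no limit on calls per period. It remains open to treat rate limits and fixed $\delta$, to find the exact exponent of $R$ when $M$ is a constant fraction of $\log_2\rho$, and to find the leading constant for hidden costs.

## References

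- B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén. Competitive non-preemptive call control. *SODA*, 1994.
- N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.
- K. Cobbe et al. Training verifiers to solve math word problems. arXiv:2110.14168, 2021.
- I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. *SODA*, 2008.
- R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
- N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.
- K. Kanarios, Q. Zhang, and L. Ying. Cost aware best arm identification. *Reinforcement Learning Conference*, 2024.
- H. Kano, J. Honda, K. Sakamaki, K. Matsuura, A. Nakamura, and M. Sugiyama. Good arm identification via bandit feedback. *Machine Learning*, 2019.
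- T. Kesselheim and S. Singla. Online learning with vector costs and bandits with knapsacks. *COLT*, 2020.
- Z. Li and W. C. Cheung. Best arm identification with resource constraints. *AISTATS*, 2024.
- S. Lifshitz, S. A. McIlraith, and Y. Du. Multi-agent verification: Scaling test-time compute with multiple verifiers. Preprint, 2025.
- R. Mukherjee and S. Moharir. Fixed-budget constrained best arm identification in grouped bandits. arXiv:2603.04007, 2026.
- C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
- B. Xue, J. Cheng, S.-H. Lyu, Y. Wan, and S. Qiu. Test-time scaling via budgeted multi-attribute verification. arXiv:2609.34322, 2026a.
- B. Xue, Z. Hong, J. Li, Y. Wan, J. Cheng, and S. Qiu. Cost-aware multi-objective bandits: Theory and application to budgeted LLM configuration evaluation. arXiv:2608.04333, 2026b.
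- A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.
- Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. *WINE*, 2008.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

**Reliability.** For each bad arm $q$, fix an attribute with $\mu_{q,m}<\xi_m$. When this pair is bought, its quota and estimated gap are already determined. It therefore passes with conditional probability at most $\exp(-n_{q,m}\widehat\Delta_{q,m}^2/2)\le\delta/Q$. A union bound over the arms proves reliability.

**Portfolio cost.** Suppose $K_p>0$. There are at most $G$ earlier neighbors of $p$, and each has at most $\theta K_p$ arms in its portfolio. At least $(1-G\theta)K_p=W\theta K_p$ arms therefore remain. Since $W\ge1$, the portfolio is well defined. The remaining arms cost at most $B'$ in total at prices $c(p)$, and $S_p$ takes the cheapest of them. Hence

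$$
\sum_{q\in S_p}c(p)\cdot n_q\le B'/W.\tag{4}
$$

This also holds when $K_p=0$.

**Total cost.** If the $j$th attribute added to $H_p$ is $m$, its level at that time is at most $p_m+(j-1)w$. By (4), this purchase costs at most

$$
e^{1/\lambda}\,e^{(j-1)w/\lambda}\,B'/W.\tag{5}
$$

At most $P^M$ forecasts make a first purchase. Suppose $p$ makes its $j$th purchase in period $t$, with $j\ge2$, and let $H$ be the set of $j$ attributes it then holds. The purchase rule and liveness give

$$
z^t_m-(j-1)w\le p_m\le z^t_m+w\qquad(m\in H).
$$

For fixed $H$, the vector $(z^t_m)_{m\in H}$ is nonincreasing in $t$, so it takes at most $j\bar x+1\le jP$ values. The number of forecasts that ever make a $j$th purchase is thus at most

$$
\binom Mj\cdot jP\cdot(jw+1)^j\cdot P^{M-j}.
$$

Multiply these counts by (5) and sum over $j$. By (3), the total is at most $B'$. The initial calls cost at most $B-B'$. ∎

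### A.2 Proof of Theorem 1

A *purchasing rule* receives the quotas and $B'$ and decides online which pairs to buy. It *completes* an arm by buying all its pairs. The following lemma is used for all our upper bounds.

**Lemma 1 (From purchases to certificates).** *Let $r\ge1$. Suppose a purchasing rule always respects the budget and completes at least $\widehat K(\underline c)/r-C$ arms. With the quotas and tests of Section 4, it gives an admissible policy that certifies at least $K(\underline c,b)/r-C-1$ arms with probability tending to one. If a randomized rule has this guarantee in expectation, the policy satisfies (2) with constant $C+1$.*

*Proof.* The reliability argument in A.1 does not depend on the rule.

With probability at least $1-2QM\exp(-L^{1/10}/2)$, every initial mean is within $L^{-1/5}$ of its expectation. On this event,

$$
\Delta_{q,m}-3L^{-1/5}\le\widehat\Delta_{q,m}\le\Delta_{q,m}-L^{-1/5}.
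$$

For small $\delta$, the retained arms are then exactly $\mathcal G$, and $n_{q,m}=(1+o(1))v_{q,m}L$. Also $B'=(1-o(1))bL$. By (1) and $K\le Q$, for all sufficiently small $\delta$,

$$
\widehat K(\underline c)\ge K\big(\underline c,(1-1/Q)b\big)\ge K(\underline c,b)-1.
$$

Each bought pair fails with conditional probability at most $\exp(-n_{q,m}L^{-2/5}/2)$, which tends to zero. Hence all completed arms are certified with probability tending to one. The exceptional events change the expected coverage by $o(1)$. ∎

*Proof of Theorem 1.* Let $z$ be the level vector of $\underline c$. Relabel the attributes so that attribute $j$ first reaches level $z_j$ in period $t_j$, where $t_1\le\cdots\le t_M$. Let $\mathcal B$ be the box of forecasts satisfying

$$
z_1\le p_1\le z_1+w,\qquad z_j-(j-1)w\le p_j\le z_j\quad(2\le j\le M).
$$

Every $p\in\mathcal B$ is live throughout, since $z^t_m\ge z_m\ge p_m-w$.

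We claim that $\{1,\ldots,j\}\subseteq H_p$ at the end of period $t_j$. If the claim holds for $j-1$, then at the end of period $t_j$,

$$
x^{t_j}_j=z_j\le p_j+(j-1)w\le p_j+|H_p|w.
$$

The loop in Algorithm 1 has terminated, so $j\in H_p$. By induction, all portfolios indexed by $\mathcal B$ are completed. These portfolios are disjoint because any two forecasts in $\mathcal B$ are neighbors. For the same reason, $|\mathcal B|\le G$.

If $p\in\mathcal B$ and $p_1=z_1+i$, then $c(p)\le e^{i/\lambda}\underline c$ coordinatewise. Applying (1) to the quotas gives $|S_p|\ge\theta e^{-i/\lambda}\widehat K(\underline c)-2$. The number of completed arms is therefore at least

$$
\theta\,(M-1)!\,w^{M-1}\Big(\sum_{i=0}^we^{-i/\lambda}\Big)\widehat K(\underline c)-2G.\tag{6}
$$

It remains to estimate the coefficient. We have $w\le\lambda^2$, $e^{w/\lambda}\le\Lambda/\lambda^4$ and $P\ge\lambda\Lambda$. For $j\ge2$, the $j$th summand in (3) is thus $O(\lambda^{2j-5(j-1)})=O(1/\lambda)$. Since $P=\lambda\Lambda+O(\lambda^2)$ and $G=O(\lambda^{2M})$,

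$$
\theta=\frac{1-O(1/\lambda)}{(\lambda\Lambda)^M}.
$$

Finally, $w=(1-O(\log\lambda/\lambda))\lambda^2$, and the sum in (6) is at least $\lambda(1-e^{-w/\lambda})$. The coefficient of $\widehat K(\underline c)$ is therefore at least

$$
\big(1-O(\log\lambda/\lambda)\big)\frac{(M-1)!\,\lambda^{M-1}}{\Lambda^M}.
$$

Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

The statistical input is a weaker form of Lemma 6 of Xue et al. (2026a). We include its short proof. Let $N_{q,m}$ be the total number of calls to $(q,m)$.

**Lemma 2 (Necessary evidence).** *Fix a Gaussian instance, a good arm $q$, an attribute $m$ and $\varepsilon\in(0,1)$. For every admissible policy and price path,*

$$
\mathbb P\big(q\in\widehat{\mathcal S},\ N_{q,m}\le(1-\varepsilon)v_{q,m}L\big)\le\delta^{\varepsilon/4}+\frac{32}{\varepsilon^2L}.
$$

*Proof.* Choose $a\in(\Delta_{q,m},\mu_{q,m}]$ with $(1-\varepsilon)a^2/\Delta_{q,m}^2\le1-\varepsilon/2$. Lowering $\mu_{q,m}$ by $a$ makes $q$ bad, so $q$ is certified with probability at most $\delta$ under that alternative.

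The policy makes at most $B$ calls. The log-likelihood ratio of its transcript is $aT_{N_{q,m}}+a^2N_{q,m}/2$, where $T_k$ is the centered sum of the first $k$ scores of the pair. Let $n=\lfloor(1-\varepsilon)v_{q,m}L\rfloor$. If $N_{q,m}\le n$ and $\max_{k\le n}aT_k\le\varepsilon L/4$, the log-likelihood ratio is at most $(1-\varepsilon/4)L$. A change of measure bounds this part of the event by $\delta^{\varepsilon/4}$. By Kolmogorov's inequality, the condition on the maximum fails with probability at most $16a^2n/(\varepsilon L)^2\le32/(\varepsilon^2L)$. ∎

**Conventions for all lower bounds.** Each construction specifies finitely many price paths and finitely many positive profiles, called *types*. The instance contains so many arms of each type that supply never limits $K$. Multiplying all types and $b$ by a common constant changes none of the coverage bounds below. After such a scaling, which we suppress, the means $\xi_m+\sqrt{2/v_m}$ lie in $[0,1]$ and realize the types.

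We run the policy on all paths with the same internal randomness and the same array of scores for each pair. With these fixed, its actions depend only on the prices seen so far. By Lemma 2, with probability $1-o(1)$ uniformly over policies, the following holds on all paths:

$$
N_{q,m}\ge(1-\varepsilon)v_{q,m}L\quad\text{for all }q\in\widehat{\mathcal S}\text{ and all }m.\tag{7}
$$

Failure of (7) contributes $o(1)$ to expected coverage. We always let $\delta\downarrow0$ first and $\varepsilon\downarrow0$ second.

**Step 1: the price paths.** Put

$$
a_1=e^{1/\lambda},\qquad a_j=2^M\lambda^{M+1}\Lambda^{j-1}\ \ (2\le j\le M),
$$

$$
\bar c=\frac{\rho}{\lambda\Lambda^M},\qquad \nu_j=\Big\lfloor\frac{\log\bar c}{\log a_j}\Big\rfloor\ \ (1\le j\le M).
$$

A *scenario* is a vector $c$ chosen as follows. The entry $c_1$ is one of $1,a_1,\ldots,a_1^{\nu_1-1}$. For $j\ge2$, the entry $c_j=c_1a_j^{k_j}$ is one of the $\nu_j$ smallest elements of $c_1a_j^{\mathbb Z}\cap[1,\infty)$. All entries lie in $[1,\bar c]$. We call $k=(k_2,\ldots,k_M)$ the *index* of the scenario.

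The scenario's path has $M$ phases, and phase $j$ has $\nu_j$ periods. In phase $j$, verifier $j$ posts its $\nu_j$ possible values in decreasing order until it has posted $c_j$, and then returns to $\rho$. All other prices are $\rho$. Thus $\underline c=c$.

Let $\Omega$ be the set of these paths. We have $\nu_1\le\lambda\Lambda$, and $\nu_j\le\Lambda$ for $j\ge2$. Also $\log\bar c=\Lambda-O(\lambda)$, and $\log a_j=(j-1)\lambda+O(\log\lambda)$ for $j\ge2$. Therefore

$$
|\Omega|=\nu_1\cdots\nu_M=\big(1-O(\log\lambda/\lambda)\big)\,\lambda\,\Phi_M(\rho).\tag{8}
$$

**Step 2: the types.** Write $s(k)=k_2+\cdots+k_M$. For each index $k$ that occurs, create the type

$$
v_1(k)=\lambda^{s(k)},\qquad v_j(k)=\lambda^{s(k)-1}a_j^{-k_j}\quad(j\ge2).
$$

For a scenario with index $k$, put $u=c_1\lambda^{s(k)}$. Type $k$ has cost $c\cdot v(k)=u(1+(M-1)/\lambda)$. For sufficiently large $b$, every scenario therefore satisfies

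$$
K(c,b)\ge\frac{b}{u(1+M/\lambda)}\ge K_0.\tag{9}
$$

**Step 3: one charged attribute per arm.** In a scenario with index $k$, consider an arm of type $k+d$. If all coordinates of $d$ are nonnegative, its *charged attribute* is $1$. Otherwise it is the first $j\ge2$ at which $d_j$ is smallest. For the charged attribute $j$, define

$$
f(d)=\frac{u}{c_jv_j(k+d)}=\begin{cases}\lambda^{-s(d)},&j=1,\\ \lambda^{1-s(d)}a_j^{d_j},&j\ge2.\end{cases}
$$

Let $F_j$ be the sum of $f(d)$ over all $d\in\mathbb Z^{M-1}$ with charged attribute $j$. Then $F_1=(1-1/\lambda)^{-(M-1)}$.

For $j\ge2$, write $d_j=-i$ with $i\ge1$. The other $M-2$ coordinates are at least $-i$. Summing geometric series and using $\lambda\ge2$ gives

$$
F_j\le2^{M-2}\lambda\sum_{i\ge1}\Big(\frac{\lambda^{M-1}}{a_j}\Big)^i\le\frac{2^{M-1}\lambda^M}{a_j}\le\frac1{\lambda\Lambda^{j-1}}.\tag{10}
$$

In particular, $f(d)\le1$ for every $d$.

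Give a call to $(q,j)$ the *credit* $u/v_{q,j}=c_jf(d)$ if $j$ is the charged attribute of $q$, and zero otherwise. Let $Z_\omega$ be the total credit on path $\omega$. Under (7),

$$
Z_\omega\ge(1-\varepsilon)L\,u_\omega\,|\widehat{\mathcal S}_\omega|.\tag{11}
$$

**Step 4: the total credit.** We bound $\sum_\omega Z_\omega$ with the scores and internal randomness fixed.

First consider calls at price $\rho$. Each earns at most $\bar c$, and there are at most $B/\rho$ of them on a path. Since $|\Omega|\le\lambda\Lambda^M$, they earn at most $B$ over all paths.

Every other call is a call to some verifier $j$ during its descent in phase $j$. Fix $c_1,\ldots,c_{j-1}$. Paths with these entries have the same history for as long as the descent continues. Their discounted phase-$j$ calls are therefore initial segments of a single list, namely the calls made during the longest descent. This list costs at most $B$. A call in it made at price $y$ occurs only in scenarios with $c_j\le y$.

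If $j\ge2$, these scenarios share $c_1$, so their indices are distinct. The arm being called thus has a different $d$ in each of them. The call earns at most $yF_j$ in total, and the list earns at most $BF_j$. There are $\nu_1\cdots\nu_{j-1}\le\lambda\Lambda^{j-1}$ lists. By (10), the discounted calls of phase $j$ earn at most $B$ over all paths.

If $j=1$, there is only one list. For each value of $c_1\le y$, the call earns at most $c_1F_1$ over the corresponding scenarios. Its total credit is therefore at most

$$
\frac{yF_1}{1-e^{-1/\lambda}}\le(\lambda+1)F_1y.
$$

Adding these contributions gives

$$
\sum_{\omega\in\Omega}Z_\omega\le\big((\lambda+1)F_1+M\big)B=(\lambda+O(1))B.\tag{12}
$$

**Step 5: conclusion.** With $B=bL$, equations (9), (11) and (12) show that, under (7),

$$
\frac1{|\Omega|}\sum_\omega\frac{|\widehat{\mathcal S}_\omega|}{K(\underline c^{\,\omega},b)}\le\frac{(1+M/\lambda)(\lambda+O(1))}{(1-\varepsilon)|\Omega|}.
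$$

Take expectations, let $\delta\downarrow0$ and $\varepsilon\downarrow0$, and apply (8). ∎

### A.4 Proof of Theorem 3

**(a)** Completing the cheapest arms in the first period gives $\widehat K(c^1)\ge\widehat K(\underline c)/\rho-1$ arms. Hence $R\le\rho$ by Lemma 1.

For the other bound, let $T=\sqrt{(M+1)\rho/2^M}$ and

$$
r=2^MT+(M+1)\rho/T=2\sqrt{(M+1)2^M\rho}.
$$

For $U\subseteq[M]$, let $c^U$ equal $1$ on $U$ and $T$ elsewhere. Let $S_U$ consist of the $\lfloor\widehat K(c^U)/r\rfloor$ cheapest arms at these prices. Their cost at $c^U$ is at most $B'/r$. The rule makes two kinds of purchases, in the following order within each period.

1. When verifier $m$ first posts a price at most $T$, buy attribute $m$ for every $S_U$ with $m\in U$. These purchases cost at most $2^MTB'/r$ in total.
2. Let $U_t$ be the set of verifiers that have posted such a price by period $t$. Complete $S_{U_t}$ at current prices. Only attributes outside $U_t$ are missing, and $U_t$ takes at most $M+1$ values. These purchases cost at most $(M+1)(\rho/T)B'/r$ in total.

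The rule therefore spends at most $B'$. The final set $U$ satisfies $c^U\le\underline c$, so $|S_U|\ge\widehat K(\underline c)/r-1$. Lemma 1 applies.

**(b)** Let $d=\lfloor k/2\rfloor$, and let $\mathcal U$ be the family of $d$-subsets of $\{2,\ldots,k\}$. Then $|\mathcal U|\ge2^{k-1}/k$. Type $U$ has profile $d$ on attribute $1$, profile $1$ on $U$, and a small profile $\tau>0$ elsewhere.

Draw $U^*$ uniformly from $\mathcal U$. Verifier $1$ costs $1$ in the first period, and the verifiers in $U^*$ cost $1$ in the second. All other prices are $\rho$. Then $K(\underline c,b)\ge\lfloor b/(2d+M\rho\tau)\rfloor$.

Under (7), a certified arm of type $U\ne U^*$ needs $(1-\varepsilon)L$ calls on an attribute in $U\setminus U^*$, all at price $\rho$. A certified arm of type $U^*$ needs $(1-\varepsilon)dL$ calls to verifier $1$. First-period calls do not depend on $U^*$, so on average at most $B/|\mathcal U|$ of them go to that type. Later calls to verifier $1$ cost $\rho$.

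The limiting expected coverage is thus at most $b/\rho+b/(d|\mathcal U|)$. Letting $b\to\infty$ and then $\tau\downarrow0$ in (2) gives

$$
\frac1R\le\frac{2d}\rho+\frac2{|\mathcal U|}\le\frac k\rho+\frac{4k}{2^k}\le\frac{5k}{\min\{\rho,2^k\}}.
$$

**(c)** Let $s=\lceil3\log(g\rho)\rceil$ and $d=gs$. Form $d$ disjoint groups of $g$ verifiers. A word in $[g]^d$ selects one verifier from each group. Its type has profile $1$ on the selected verifiers and $\tau$ elsewhere.

Draw a word $\omega$ uniformly. In period $t\le d$, the verifier that $\omega$ selects in group $t$ costs $1$, and all others cost $\rho$. Then $K(\underline c,b)\ge\lfloor b/(d+M\rho\tau)\rfloor$.

A price-one call in period $t$ is *lucky* if the arm's word agrees with $\omega$ in at least $2s$ positions after $t$. These positions of $\omega$ are independent of the history. By Chernoff's bound, a call is lucky with conditional probability at most $e^{-s/3}\le1/(g\rho)$. The expected number of lucky calls is therefore at most $B/(g\rho)$.

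Among the $d$ selected attributes of an arm, only those at its last $2s$ agreements with $\omega$ can receive a price-one call that is not lucky. Under (7), it follows that

$$
(1-\varepsilon)(d-2s)L\,|\widehat{\mathcal S}|\le B/\rho+\#\{\text{lucky calls}\}.
$$

Taking expectations and limits as in (b) gives $R\ge\rho(g-2)/(g+1)\ge(1-3/g)\rho$. ∎

### A.5 Proof of Theorem 4

Lemmas 1 and 2 apply with the same proofs in this model, where the cutoff enforces the budget.

**Upper bound.** Let $\gamma=\min_mc_m$ and $x_m=\lfloor M^{-1}\log(c_m/\gamma)\rfloor$. The integer vector $x$ has a zero entry, and all its entries lie in $[0,\Lambda/M]$. There are at most $M(1+\Lambda/M)^{M-1}$ such vectors.

Guess one uniformly, set $\tilde c_m=e^{Mx_m}$ for the guessed $x$, and complete arms in increasing order of $\tilde c\cdot n_q$. If the guess is correct, then $\gamma\tilde c\le c\le e^M\gamma\tilde c$. By (1), at least $e^{-M}\widehat K(c)-1$ arms are then completed before the cutoff. Lemma 1 gives the upper bound.

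**Lower bound.** Let $a=4^M$ and $\nu=\lfloor\log_a\rho\rfloor$. Choose $s$ so that

$$
\mathcal X=\Big\{x\in\{0,\ldots,\nu\}^M:\ \sum_mx_m=s\Big\}
$$

is as large as possible. Then $|\mathcal X|\ge(\nu+1)^{M-1}/M$. Each $x\in\mathcal X$ defines a price vector $(a^{x_m})_m$ and a type $(a^{-x_m})_m$. By the AM–GM inequality, every type costs at least $M$ at each of these price vectors, with equality when they match. Hence $K=\lfloor b/M\rfloor$.

Fix the scores and internal randomness, and assume (7). The policy sees no prices, so the certified sets for different $x$ are initial segments of one list of arms. Let $V^{(i)}$ be the sum of the first $i$ profiles in this list. Applying AM–GM in each coordinate gives

$$
\prod_mV^{(i)}_m\ge i^Ma^{-s}.
$$

Put $b'=b/(1-\varepsilon)$. If at least $i$ arms are certified under $x$, then $i\le b'/M$ and

$$
x_m\le y_m:=\big\lfloor\log_a\big(b'/V^{(i)}_m\big)\big\rfloor\quad\text{for all }m.
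$$

Thus $y-x$ is a nonnegative integer vector. Its sum $D=\sum_my_m-s$ does not depend on $x$, and it satisfies $D\le M\log_a(b'/i)=\log_4(b'/i)$. The number of such $x$ is at most

$$
\binom{D+M-1}{M-1}\le2^{D+M-1}\le2^{M-1}\sqrt{b'/i}.
$$

Summing over $i\le b'/M$, the total coverage over all $x\in\mathcal X$ is at most $2^Mb'/\sqrt M$. Divide by $|\mathcal X|\lfloor b/M\rfloor$, and let $\delta\downarrow0$, $\varepsilon\downarrow0$ and $b\to\infty$ in turn. This gives

$$
R_{\rm hid}(M,\rho)\ge\frac{(\nu+1)^{M-1}}{2^MM^{3/2}}\ge\frac1{2M^{3/2}}\Big(\frac{\Lambda}{3M}\Big)^{M-1},
$$

where the last step uses $\nu+1\ge\Lambda/(M\log4)$ and $2\log4<3$. ∎
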